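\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\snr}{\mathtt{SNR}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\setI}{\mathcal{I}}
\newcommand{\setM}{\mathcal{M}}
\newcommand{\rx}{\mathsf{x}}
\newcommand{\ry}{\mathsf{y}}
\newcommand{\rz}{\mathsf{z}}
\newcommand{\rw}{\mathsf{w}}
\newcommand{\rv}{\mathsf{v}}
\newcommand{\ru}{\mathsf{u}}
\newcommand{\rt}{\mathsf{t}}
\newcommand{\rj}{\mathsf{j}}
\newcommand{\rd}{\mathsf{d}}

\title{A Short Proof of the Error Exponent of Extremum Encoding\\ for Baseband Time-Delay Estimation at Finite SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

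\begin{abstract}
In extremum encoding, one sensor spends $k$ bits on the position of its strongest sample, and a second sensor estimates their relative delay by looking for a peak near that position. Weiss, Kochman and Wornell gave exponentially matching bounds on the error probability of this scheme for white complex Gaussian signals. We give a short proof of their theorem at every finite, positive signal-to-noise ratio (SNR). Instead of conditioning on the encoder's maximum, we condition on one lost comparison at the decoder. The losing sample then stays Gaussian, with half its variance, and the error exponent can be read off from this fact. Both bounds come from the same identity, in a form valid for every $k$. The original statement also includes the noiseless case. There we prove its upper bound and show that its lower bound is false: for a fixed delay spread, the exponent is $2$ rather than $1$.
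\end{abstract}

\noindent\textbf{Index Terms---}Time-delay estimation, distributed estimation, extremum encoding, error exponent.

\section{Introduction}\label{sec:intro}
Two sensors that receive the same signal can estimate their relative time delay by cross-correlation, provided that both recordings are available in one place. When the link between them carries only a few bits, those bits must be chosen with the estimation task in mind.

One economical choice is the index of the largest sample. Hadar and Shayevitz \cite{HS} used it to estimate a Gaussian correlation. Weiss, Kochman and Wornell applied it to time-delay estimation for real signals \cite{WKW24} (see also the journal article \cite{WKWtsp}) and for complex baseband signals \cite{WKW25}. The main theorem of \cite{WKW25}, which is our subject, gives upper and lower bounds on the error probability with the common exponent $\snr/(2+\snr)$. Nonasymptotic results have since been obtained for related detection problems with real signals \cite{WL26,W26}.

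The analyses in \cite{WKW24,WKW25,WL26,W26} condition on the value of the encoder's maximum,\footnote{Of \cite{WKWtsp} we have consulted only the abstract, so this comparison does not cover its proofs.} which turns the encoder's other samples into truncated Gaussians. The proof in \cite{WKW25} then uses four tools: a stochastic comparison that removes the truncation in the upper bound; a reverse comparison for the lower bound (Lemma~3 there, whose proof is omitted); the moment generating function of the noncentral chi-square law; and a localization of the maximum (Lemma~2 there). None of the four is needed if one conditions at the decoder instead.

Our contributions are the following.
\begin{itemize}
\item \emph{A short proof}: We derive the upper bound of \cite[Theorem~1]{WKW25} at every positive SNR, and its lower bound at every finite, positive SNR, from Bayes' rule, symmetry, and the inequalities of Jensen and H\"older. The argument gives explicit bounds for every message length. A few more lines give the exact asymptotic prefactor when the finite SNR and the delay spread are fixed.
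\item \emph{A correction in the noiseless case}: The one remaining assertion of that theorem, the lower bound at infinite SNR, is false. We determine the true exponent for a fixed delay spread.
\end{itemize}

From \cite{WKW25} we keep the reduction to pairwise comparisons and the use of the Rayleigh tail. The other ingredients are classical. Reversing a Gaussian channel is familiar from rate-distortion theory \cite[Ch.~10]{CT}, and the halving of the variance expresses the fact that the minimum of two independent exponential variables is exponential. Related comparison probabilities arise for noncoherent signaling with selection diversity \cite{Pierce} and for concomitants of order statistics \cite{DOY}. What we add is the order of conditioning that makes these facts suffice.

\section{Problem Formulation}\label{sec:problem}
We use the normalized model of \cite{WKW25}. For $n\in\mathbb{Z}$, the two signals are
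\begin{equation}\label{eq:model}
\rx[n]\quad\text{(encoder)},\qquad \ry[n]=\rho\,\rx[n-\rd]+\bar\rho\,\rz[n]\quad\text{(decoder)},
\end{equation}
where
\begin{itemize}
\item $\rx[n]$ and $\rz[n]$ are independent sequences of iid circular complex normal $\CN(0,1)$ variables;
\item $\rho\in\mathbb{C}$ satisfies $0<|\rho|\le1$, and $\bar\rho\triangleq\sqrt{1-|\rho|^2}$; and
\item the delay $\rd$ is independent of both sequences and uniform on $\setD\triangleq\{-d_m,\ldots,d_m\}$, for an integer $d_m\ge1$.
\end{itemize}
Let $\snr\triangleq|\rho|^2/\bar\rho^2$, which is infinite when $|\rho|=1$, and let
\begin{equation}\label{eq:E}
E\triangleq\frac{|\rho|^2}{2-|\rho|^2}=\frac{\snr}{2+\snr}\in(0,1],
\qquad\text{so that}\qquad
1+E=\frac{2}{2-|\rho|^2}=\frac{2(1+\snr)}{2+\snr}.
\end{equation}
At $|\rho|=1$, expressions in $\snr$ are read as limits. Recall that $\mathsf{g}\sim\CN(0,1/\lambda)$ has density $\frac{\lambda}{\pi}e^{-\lambda|g|^2}$ and tail
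\begin{equation}\label{eq:tail}
\Prob\left(|\mathsf{g}|^2>t\right)=e^{-\lambda t},\qquad t\ge0.
\end{equation}

We will read the model backwards, from the decoder to the encoder.
\begin{proposition}\label{prop:reverse}
Fix $\rd=d$ and let $\rw[n]\triangleq\ry[n+d]$. Then
\begin{equation}\label{eq:reverse}
\rx[n]=\rho^*\rw[n]+\bar\rho\,\rv[n],
\end{equation}
where $\rw[n]$ and $\rv[n]$ are independent sequences of iid $\CN(0,1)$ variables.
\end{proposition}
\noindent\textbf{Proof} Put $\rv[n]\triangleq\bar\rho\,\rx[n]-\rho^*\rz[n+d]$. The map $(\rx[n],\rz[n+d])\mapsto(\rw[n],\rv[n])$ is unitary, so it preserves the standard complex normal law. Substitution gives \eqref{eq:reverse}. \hfill$\blacksquare$

\section{The Joint Compression-Estimation Scheme}\label{sec:scheme}
The scheme of \cite{WKW25} has two steps. Let $k\ge1$ be the message length, $N\triangleq2^k$, and $\setI\triangleq\{0,\ldots,N-1\}$.

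\textbf{Extremum Encoding:} The message is the $k$-bit index
\begin{equation}
\rj\triangleq\arg\max_{n\in\setI}|\rx[n]|^2.
\end{equation}

\textbf{Maximum-Magnitude-Index-Based Estimation:} The decoder outputs
\begin{equation}
\widehat{\rd}\triangleq\arg\max_{\ell\in\setD}|\ry[\rj+\ell]|^2.
\end{equation}
Ties have probability zero and are ignored. We study the error probability $\epsilon\triangleq\Prob(\widehat{\rd}\ne\rd)$.

\subsection{Errors as Lost Comparisons}
Fix $\rd=d$. The decoder errs exactly when the aligned sample $\rw[\rj]$ is smaller in magnitude than some competitor $\rw[\rj+m]$, where $m$ ranges over the $2d_m$ offsets in $\setM\triangleq\{\ell-d:\ell\in\setD,\ \ell\ne d\}$. That is,
\begin{equation}\label{eq:union}
\{\widehat{\rd}\ne d\}=\bigcup_{m\in\setM}\ \bigcup_{a\in\setI}F_{a,a+m},
\qquad
F_{a,b}\triangleq\big\{\rj=a,\ |\rw[b]|>|\rw[a]|\big\}.
\end{equation}
Events with different values of $a$ are disjoint. The index $b$ may lie inside or outside $\setI$.

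\section{Statistical Performance Analysis}\label{sec:analysis}
The main result is the following. It is proved in Section~\ref{subsec:proof}.

\begin{theorem}[Error probability upper and lower bounds]\label{thm:main}
For all $k\ge1$, $d_m\ge1$ and $0<|\rho|\le1$,
\begin{equation}\label{eq:main}
\frac12N^{-E}-\frac1{N-1}\;\le\;\epsilon\;\le\;\frac{N}{N-1}\,d_m\left(\frac2N\right)^{E}.
\end{equation}
Consequently, as $k\to\infty$ with $\rho$ fixed, and uniformly in $d_m$,
\begin{align}
\epsilon&\le\frac{2d_m(1+\snr)}{2+\snr}\,2^{-kE}\,(1+o(1)) &&\text{if }0<|\rho|\le1,\label{eq:upper}\\
\epsilon&\ge2^{-kE(1+\varepsilon(k))}\,(1+o(1)) &&\text{if }0<|\rho|<1,\label{eq:lower}
\end{align}
where $\varepsilon(k)\triangleq1/(kE)$.
\end{theorem}

These are the bounds of \cite[Theorem~1]{WKW25}, except that the upper bound there is larger by a factor $2^{kE\varepsilon(k)}$, and the lower bound is asserted for $|\rho|=1$ as well. That theorem asks only that $\varepsilon(k)=o(1)$. Enlarging $\varepsilon(k)$ weakens both of its bounds, so one may also take the $\rho$-independent sequence $\log\log N/\log N$ used in its proof. The two corollaries of \cite{WKW25} follow directly from \eqref{eq:upper} and \eqref{eq:lower}, the second one at finite SNR.

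\begin{corollary}[Communication consistency]
If $0<|\rho|\le1$ is fixed and $d_m=o(2^{kE})$, then $\epsilon\to0$ as $k\to\infty$.
\end{corollary}

\begin{corollary}[Error exponent]
If $0<|\rho|<1$ is fixed and $\log d_m=o(k)$, then
\[
\lim_{k\to\infty}-\frac1k\log_2\epsilon=\frac{\snr}{2+\snr}.
\]
\end{corollary}

The restriction $|\rho|<1$ cannot be removed. It is noted in \cite{WKW25} that, without noise, errors can still be caused by samples outside the encoder's block. Such errors turn out to be much rarer than the lower bound stated there allows.

\begin{proposition}[The noiseless case]\label{prop:noiseless}
If $|\rho|=1$, then
\begin{equation}
\frac1{N(N+1)}\le\epsilon\le\frac{4d_m^2}{N(N+1)}.
\end{equation}
For fixed $d_m$ the error exponent is therefore $2$, while $E=1$, and the inequality \eqref{eq:lower} fails for every choice of $\varepsilon(k)=o(1)$.
\end{proposition}

At finite SNR, the method also identifies the prefactor.

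\begin{proposition}[Exact asymptotics]\label{prop:exact}
For fixed $d_m$ and fixed $0<|\rho|<1$, as $k\to\infty$,
\begin{equation}
\epsilon=d_m\,\Gamma(2+E)\,2^{-kE}\,(1+o(1)).
\end{equation}
\end{proposition}
These two propositions are proved in Section~\ref{subsec:extra}. The proof of the theorem does not use them.

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:proof}
Throughout the proofs we fix $\rd=d$. The resulting bounds hold for each $d\in\setD$, and hence also on average.

\begin{lemma}\label{lem:pair}
For every $a\in\setI$ and every integer $b\ne a$,
\begin{equation}\label{eq:pair}
\frac12N^{-1-E}-\frac1{N(N-1)}\;\le\;\Prob(F_{a,b})\;\le\;\frac{1}{2(N-1)}\left(\frac2N\right)^{E}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:pair}} Let $\rt$ be the maximum of $|\rx[n]|^2$ over the $s\in\{N-2,N-1\}$ indices in $\setI\setminus\{a,b\}$, with $\rt=0$ if $s=0$. Put
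\[
\ru\triangleq e^{-\rt},\qquad A\triangleq\big\{|\rx[a]|^2>\rt\big\},\qquad B\triangleq\big\{|\rw[b]|>|\rw[a]|\big\}.
\]
The event $A$ contains $\{\rj=a\}$, and by symmetry these two events have probabilities $\frac1{s+1}\le\frac1{N-1}$ and $\frac1N$. Intersecting both with $B$ gives
\begin{equation}\label{eq:drop}
0\le\Prob(A\cap B)-\Prob(F_{a,b})\le\frac1{N(N-1)}.
\end{equation}

Now condition on $B$, which has probability $\frac12$. By Bayes' rule and \eqref{eq:tail}, the density of $\rw[a]$ becomes
\[
2\cdot e^{-|w|^2}\cdot\tfrac1\pi e^{-|w|^2}=\tfrac2\pi e^{-2|w|^2},
\]
which is that of $\CN(0,\frac12)$. By Proposition~\ref{prop:reverse}, the pair $(\rw[a],\rw[b])$, the variable $\rv[a]$ and the variable $\rt$ are mutually independent, and $B$ involves only the pair. So, given $B$, the sample $\rx[a]=\rho^*\rw[a]+\bar\rho\,\rv[a]$ is circular complex normal with variance
\[
\tfrac12|\rho|^2+\bar\rho^2=\frac1{1+E},
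\]
and it is independent of $\rt$, whose law is unchanged. A second use of \eqref{eq:tail} yields the key identity
\begin{equation}\label{eq:key}
\Prob(A\cap B)=\tfrac12\,\Ex\big[\ru^{1+E}\big].
\end{equation}

For $i=1,2$, the moment $\Ex[\ru^i]$ is the probability that $i$ further independent $\CN(0,1)$ samples all have squared magnitude above $\rt$. By symmetry, $\Ex[\ru]=\frac1{s+1}$ and $\Ex[\ru^2]=\frac2{(s+1)(s+2)}$. Therefore
\begin{equation}\label{eq:moments}
N^{-1-E}\le\big(\Ex[\ru]\big)^{1+E}
\overset{\text{(a)}}{\le}\Ex\big[\ru^{1+E}\big]
\overset{\text{(b)}}{\le}\big(\Ex[\ru]\big)^{1-E}\big(\Ex[\ru^2]\big)^{E}
\le\frac1{N-1}\left(\frac2N\right)^{E},
\end{equation}
where (a) is Jensen's inequality, (b) is H\"older's inequality for the product $\ru^{1-E}\cdot\ru^{2E}$, and the outer steps use $N-2\le s\le N-1$. Combining \eqref{eq:drop}--\eqref{eq:moments} proves the lemma. \hfill$\blacksquare$

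\medskip
We turn to the theorem. The union \eqref{eq:union} consists of $2d_mN$ events, so the upper bound in \eqref{eq:pair} gives the upper bound in \eqref{eq:main}. The $N$ events with any one offset $m$ are disjoint, so the lower bound in \eqref{eq:pair} gives the lower bound in \eqref{eq:main}.

Since $2^E\le1+E$ on $[0,1]$, \eqref{eq:upper} follows from \eqref{eq:main} and \eqref{eq:E}. If $|\rho|<1$, then $E<1$ and $\frac1{N-1}=o(N^{-E})$. As $\frac12N^{-E}=2^{-kE(1+\varepsilon(k))}$, this gives \eqref{eq:lower}. \hfill$\blacksquare$

\subsection{Proofs of Propositions \ref{prop:noiseless} and \ref{prop:exact}}\label{subsec:extra}
\noindent\textbf{Proof of Proposition \ref{prop:noiseless}} Here $|\rw[n]|=|\rx[n]|$, so $F_{a,b}$ is empty when $b\in\setI$. When $b\notin\setI$, it is the event that $b$ ranks first and $a$ ranks second among the $N+1$ magnitudes indexed by $\setI\cup\{b\}$. This has probability $\frac1{N(N+1)}$. For each $m\in\setM$, the number of $a\in\setI$ with $a+m\notin\setI$ is $\min(|m|,N)$, which lies between $1$ and $2d_m$. Thus \eqref{eq:union} is a union of at least one and at most $4d_m^2$ events of that probability. \hfill$\blacksquare$

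\medskip
\noindent\textbf{Proof of Proposition \ref{prop:exact}} For $s\ge1$, \eqref{eq:tail} shows that $\ru$ is the minimum of $s$ independent uniform variables on $[0,1]$. Hence, for fixed $\lambda>0$ and $s=N-O(1)$,
\begin{equation}\label{eq:beta}
\Ex\big[\ru^\lambda\big]=\int_0^1u^\lambda\,s(1-u)^{s-1}\,\mathrm{d}u=\frac{\Gamma(1+\lambda)\,s!}{\Gamma(s+1+\lambda)}=\Gamma(1+\lambda)N^{-\lambda}(1+o(1)).
\end{equation}
By \eqref{eq:drop}, \eqref{eq:key} and $E<1$, the probabilities of the events in \eqref{eq:union} sum to $d_m\Gamma(2+E)N^{-E}(1+o(1))$.

To bound their overlaps, let $a,b,c$ be distinct, and repeat the derivation of \eqref{eq:key} with $\rt$ taken over $\setI\setminus\{a,b,c\}$ and with $B$ the event that both $|\rw[b]|$ and $|\rw[c]|$ exceed $|\rw[a]|$. Now $\Prob(B)=\frac13$. Given $B$, we have $\rw[a]\sim\CN(0,\frac13)$, and so $\rx[a]\sim\CN(0,1/\lambda)$ with $\lambda\triangleq(1-\frac23|\rho|^2)^{-1}>1+E$. By \eqref{eq:beta},
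\[
\Prob(F_{a,b}\cap F_{a,c})\le\Prob(A\cap B)=\tfrac13\Ex\big[\ru^\lambda\big]=O(N^{-\lambda}).
\]
Only events with the same $a$ can intersect, so the probabilities of all pairwise intersections sum to $O(N^{1-\lambda})=o(N^{-E})$. The union bound and Bonferroni's inequality complete the proof. \hfill$\blacksquare$

\section{Concluding Remarks}\label{sec:conclusion}
The proof explains the value of the exponent. Losing a comparison at the decoder lowers the variance of the corresponding encoder sample from $1$ to $1/(1+E)$. At finite SNR, this lowers its chance of being the encoder's maximum from $1/N$ to the order of $N^{-1-E}$. Summing over the $N$ positions leaves $N^{-E}$.

The argument relies on the squared magnitude of a complex Gaussian being exactly exponential, which is what keeps the losing sample Gaussian. It therefore does not apply as it stands to the real-valued model of \cite{WKW24}.

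\end{document}
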